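# The Price of Present Bias: Tight Bounds on Personalizing Interventions for Human Agents Who Plan

Claude

*Autonomous unpublished manuscript*

## Abstract

An artificial intelligence (AI) agent that helps a person through an effortful task has few interactions in which to learn what works. Behavior Model Reinforcement Learning (BMRL) addresses this by modeling the person as a planner with a few unknown parameters. In this paper, we determine how many episodes that approach needs. Suppose the human has $d$ unknown parameters and a present bias of size $b$, and the AI competes with the best policy that relies on preferences of margin $\tau$. For fixed $d$ and accuracy, the minimax number of episodes lost to learning is

$$\left(\sqrt{\tau+b}\,/\,\tau\right)^{d},$$

up to factors polynomial in the horizon and $\log(1/\tau)$. The upper bound holds for every smooth model of rewards, discounting and transitions, and does not depend on the number of states, actions or interventions. Time-consistent humans thus cost $\tau^{-d/2}$ episodes, the square root of exhaustive search, while any fixed present bias restores the full $\tau^{-d}$. Our algorithm *holds* an intervention after it has failed, so that the human reveals their plan. We also show that an AI which never intervenes once the goal is out of reach can need $\tau^{-d}$ episodes in a world where $O(d\log(1/\tau))$ suffice.

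## 1 Introduction

Consider an app that supports a patient through physical therapy. Each day it can make the exercises more rewarding, draw attention to the future, or do nothing. The right choice depends on how the patient weighs effort against recovery, and the app must learn this from the patient's behavior.

Nofshin, Swaroop, Pan, Murphy and Doshi-Velez [1] formalized this problem as BMRL. The human plans in a Markov Decision Process (MDP), and the AI temporarily changes its rewards or discount factor. Their simulations show that an eleven-parameter human model, the chainworld, personalizes quickly, even when the true state space is large. They attribute this to the fixed number of parameters. They prove no bound on learning time, and they leave non-exponential discounting for future work.

This raises a question about the framework itself: *how much is it worth to know that the human is a planner with $d$ parameters?* Ruling out candidate humans one at a time takes about $\tau^{-d}$ episodes. One might hope that planning structure reduces this to $d\log(1/\tau)$. One might also fear that it gives nothing, because a planner's choices compare two maxima and can change abruptly with the parameters.

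In this paper, we answer the question with matching upper and lower bounds (Table 1). The answer depends on whether people carry out the plans behind their choices. A time-consistent human does, so their later behavior explains their earlier decisions. A present-biased human acts on plans that they later drop, and the AI never sees those plans. The AI can cause the same problem itself: withdrawing an intervention makes even a consistent human drop the plan they made under it.

| Human | AI | Episodes lost in the worst case |
|---|---|---|
| Nearly time-consistent, $b\le\tau$ | best possible | $\tau^{-d/2}$ |
| Mildly biased, $\tau\le b\le 1/2$ | best possible | $(\sqrt b/\tau)^{d}$ |
| Fixed bias $b>0$ | best possible | $\tau^{-d}$ |
| Time-consistent, $b=0$ | never intervenes once the goal is unreachable | at least $\tau^{-d}$ |

**Table 1: Overview of results.** Rates are for fixed $d$ and accuracy, up to factors polynomial in the horizon and $\log(1/\tau)$.

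## 2 Related Works

*Interventions on boundedly rational planners.* We use the interaction model of [1], together with standard models of naive present bias [2, 3]. Kleinberg and Oren [4] and Yu and Ho [5] design environments for biased agents whose parameters are known. Moore et al. [6] study how well exponential discounting approximates hyperbolic discounting for the purpose of choosing interventions. In contrast, we ask how bias changes the amount of data that any AI needs.

*Learning to influence a best-responding agent.* The closest work is by Zhao et al. [7]. For one-step cooperative Stackelberg games with linear rewards, they bound the sample complexity of accuracy $\epsilon$ between orders $\epsilon^{-(d-2)/2}$ and $\epsilon^{-(d+2)}$. Their lower bound builds on Dong et al. [8] and gives each type of follower its own good action. We use that idea too, although our model and benchmark differ from theirs. Chen et al. [9] learn against quantal followers, including farsighted ones, when the leader commits to a whole policy. Their guarantees for general function classes involve eluder dimensions. Our bounds are explicit and match in the exponent. They cover multi-step planners with nonlinear parameters, and they quantify the effect of time inconsistency.

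*Revealed plans and convex approximation.* Expressing a planner's value through their later choices goes back to Hotz and Miller [10]. Removing a fraction of the hypotheses after each mistake follows the halving algorithm [11]. The exponent $d/2$ comes from the packing argument of Dudley [12] and Bronshteyn and Ivanov [13], which our Lemma 2 adapts. Lemma 3 draws on the use of polar bodies and volume products by Arya et al. [14]. Both lemmas use Minty's change of variables [15]. Our contribution is to show that a held intervention reduces learning about a stochastic, multi-step and possibly inconsistent planner to this geometry, with no loss in the exponent.

## 3 BMRL with General Human Models

A *world* has finitely many states, human actions and AI interventions, and a known initial state. Every episode ends within $H$ steps. At each step, the AI chooses an intervention $k$, the human chooses an action $a$, and the state moves according to $P_\theta(\cdot\mid s,a)$. The human's *type* $\theta$ lies in a convex subset $\Theta$ of the unit ball of $\mathbb R^d$. We write $|\cdot|$ for the Euclidean norm.

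### 3.1 Assumptions on the human agent

Under intervention $k$, type $\theta$ has rewards $r^k_\theta(s,a)$ and puts weight $D^k_\theta(t)\in[0,1]$ on a reward $t$ steps ahead. Terminal utilities are included in the last reward. As in [1], the human replans at each step using the parameters currently in force.

**Definition 1 (Human agent).** Maximizing over all continuation plans $\sigma$, let

$$Q^k_\theta(s,a)=\max_\sigma\ \mathbb E^\sigma_\theta\Big[\sum_{t\ge0}D^k_\theta(t)\,r^k_\theta(s_t,a_t)\ \Big|\ s_0=s,\ a_0=a\Big].$$

Let $V^k_\theta(s)=\max_aQ^k_\theta(s,a)$ and $\operatorname{gap}^k_\theta(s,a)=V^k_\theta(s)-Q^k_\theta(s,a)$. A human of type $\theta$ is *$\eta$-optimal* if each of their actions has gap at most $\eta$. Their choice among such actions may be random and may depend on the entire past.

**Definition 2 (Bias and smoothness).** The model has *bias at most $b$* if there are discount factors $\gamma^k_\theta\in[0,1]$ with $|D^k_\theta(t)-(\gamma^k_\theta)^t|\le b$ for all $t,k,\theta$. It is *$L$-smooth*, for $L\ge1$, if:

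- $|r^k_\theta|\le L$, and the support of $P_\theta$ does not depend on $\theta$;
- $r^k_\theta$, $D^k_\theta(t)$, $\gamma^k_\theta$ and $\log P_\theta$ (on its support) are $C^2$ in $\theta$, with gradients and Hessians of norm at most $L$.

Exponential discounting has $b=0$. Naive quasi-hyperbolic discounting, with $D(0)=1$ and $D(t)=\beta\gamma^t$ afterwards, has $b=1-\beta$. Naive hyperbolic discounting and limited look-ahead are covered with $b\le1$. After rescaling, chainworlds with a deadline qualify whenever their nonzero transition probabilities stay away from zero and the discount is not clipped.

### 3.2 AI agent

The AI knows the family of models but not the true type $\theta^*$. It observes states and actions. Its reward $R\in[0,1]$ for an episode is any known function of the states, actions and interventions, such as a goal reward less intervention costs.

Let $\mathrm{OPT}_\tau(\theta)$ be the largest expected reward that an AI policy can guarantee against every $\tau$-optimal human of type $\theta$. This is the value of a finite game of perfect information, so a deterministic policy attains it. If the human's best action leads by more than $\tau$ at every decision that the oracle policy encounters, then $\mathrm{OPT}_\tau$ is exactly the oracle's value.

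**Definition 3 (Personalization cost).** Fix $\tau,\alpha,\delta\in(0,1/2]$. An algorithm has *personalization cost* at most $N$ if, for every $\theta^*\in\Theta$ and every $(\tau/2)$-optimal human of that type, with probability at least $1-\delta$,

$$\sum_{e=1}^TR_e\ \ge\ T\big(\mathrm{OPT}_\tau(\theta^*)-\alpha\big)-N\qquad\text{for all }T.$$

Thus $N$ counts the episodes' worth of reward lost to learning over the whole interaction.

## 4 Personalization via held interventions

Suppose the human takes an action that the AI's current candidate type would have rejected. The gap is $V-Q$, a difference of two maxima. A kink in $Q$ can make it positive only on a ball of radius $\tau$, so the action may rule out very few other candidates.

Now suppose the AI keeps the same intervention in place. A consistent human then carries out the plan that defines $Q$. The value of that one plan is smooth in $\theta$, which removes the kink and widens the ruled-out region to radius $\sqrt\tau$. With bias $b\ge\tau$, the executed plan matches the imagined one only to within about $b$. A kink hidden in this slack has slope about $\sqrt b$ at most, so the radius becomes $\tau/\sqrt b$. This heuristic motivates the following algorithm.

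**Algorithm HOLD.** Let $\rho=\alpha/(16LH)$. The net and the budget $B$ are specified in Appendix C.

1. *Form groups.* Take a finite net of $\Theta$. For each candidate $\theta$ in it, let $w(\theta)=\mathrm{OPT}_{7\tau/8}(\theta)$, attained by the policy $\pi_\theta$. Split the net into groups of diameter at most $\rho$ on which $w$ varies by at most $\alpha/4$. A group's *target* is $v=\min w-\alpha/4$. Process the groups in decreasing order of target.
2. *Act.* In each episode, let $W$ be the surviving candidates of the current group. Choose the *pivot* $\theta'\in W$ given by Lemma 1, and follow $\pi_{\theta'}$.
3. *Hold.* An action whose gap under $\theta'$ exceeds $7\tau/8$ is a *surprise*. At the first surprise, keep the current intervention for the rest of the episode. Then remove from $W$ every candidate under which that action, or a later one, has gap above $5\tau/8$.
4. *Move on.* Leave the group when $W$ is empty or when $\sum_e(v-R_e)$, taken over its episodes, exceeds $B$. If no group remains, act arbitrarily.

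**Lemma 1 (A held intervention removes many candidates).** *A pivot can be chosen from any finite nonempty $W\subseteq\Theta$, using only $W,\tau,b,H,L$, with the following property. Suppose $W$ lies within distance $2\rho$ of $\theta^*$. Conditional on any history ending in the first surprise of the episode, step 3 removes at least $\xi|W|$ candidates in expectation, where*

$$1/\xi\ \le\ \big(2dLH\log(2/\tau)\big)^{O(d)}\left(\sqrt{\tau+b}/\tau\right)^d.$$

The proof is in Appendix B. It overcomes two obstacles that the heuristic ignores. The survivors can form an arbitrary set, so the radius of a region says little about how many it contains. Also, one episode shows only one random branch of the human's plan.

## 5 Theoretical analysis: How many episodes does personalization take?

### 5.1 An upper bound for every world

**Theorem 1 (Cost of HOLD).** *There is an absolute constant $C$ such that, for every $d\ge1$ and every $L$-smooth model with bias at most $b\in[0,1]$, HOLD has personalization cost at most*

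$$\left(\frac{dLH\log(2/\tau)}{\alpha}\right)^{Cd}\left(\frac{\sqrt{\tau+b}}{\tau}\right)^{d}\log\frac1\delta .$$

The proof is in Appendix C. The theorem needs no identifiability or coverage assumption. It also tolerates misspecification, since the human may make arbitrary errors of size up to $\tau/2$.

### 5.2 No AI agent does better

**Theorem 2 (Matching lower bound).** *For each $d\ge1$ there are $c_d,L_d,\tau_d>0$ such that, for all $\tau\le\tau_d$ and $b\in[0,1/2]$, there is a world with the following properties.*

- *The human has at most two actions per state and is naive quasi-hyperbolic with $\beta=1-b$. The unknowns are the discount factor and $d-1$ transition probabilities.*
- *The AI can do nothing, raise the discount factor, or raise the reward for working.*
- *The model is $L_d$-smooth, and $H=O(d\log(1/\tau))$.*
- *For every algorithm, some exactly optimal human with $\mathrm{OPT}_\tau\ge3/4$ gives the AI reward at most $1/4$ in each of the first $c_d(\sqrt{\tau+b}/\tau)^d$ episodes, with probability at least $1/2$.*

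*In particular, for $\alpha=\delta=1/4$, every algorithm has personalization cost $\Omega_d\big((\sqrt{\tau+b}/\tau)^d\big)$.*

The proof is in Appendix D. Since the horizon here is logarithmic, Theorems 1 and 2 match up to a power of $\log(1/\tau)$. For an unknown discount factor alone, the rate is $\tau^{-1/2}$ for a consistent human and $\tau^{-1}$ for one with fixed present bias.

### 5.3 Interventions that cannot help can still be necessary

Call an AI *frugal* if it never intervenes in a state from which the goal is unreachable. Suppose the AI is paid for reaching the goal and charged for interventions. Then any policy that is optimal at every state, for any candidate type, is frugal. This covers certainty equivalence (the approach of [1]), optimism and posterior sampling, whenever they follow such policies without added exploration.

**Theorem 3 (Frugality can be exponentially costly).** *For each $d\ge1$ and $\tau\le\tau_d$, there is a world with the first three properties of Theorem 2, with $b=0$, and a finite population of exactly optimal humans, such that:*

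1. *every frugal AI fails to bring some member to the goal in all of the first $\Omega_d(\tau^{-d})$ episodes, with probability at least $1/2$;*
2. *an AI that holds failed interventions brings every member to the goal in all but $O(d\log(1/\tau))$ episodes.*

The proof is in Appendix D.

## 6 Conclusion and Future Work

We determined the minimax cost of personalization in BMRL as a function of the margin, the number of parameters and the human's time inconsistency. A small behavioral model does remove all dependence on the size of the world. It does not by itself make personalization rapid, so guarantees of that kind must also use the structure of the task.

Our results have limitations. They are worst-case over worlds, and the hard worlds use state-dependent rewards. We have not optimized the factor $(LH/\alpha)^{O(d)}$, and HOLD enumerates a net, so it is not a practical method for large $d$. As in the experiments of [1], episodes restart after disengagement. We also do not treat humans who anticipate their own bias or the AI's policy. Finally, a held intervention serves learning rather than the current episode, so a deployed system should disclose it to the user.

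## A Two geometric lemmas

In this section, $C$ is a finite nonempty subset of the unit ball, and $\omega_d$ is the volume of that ball. We use two standard facts.

- A ball of radius $R$ can be covered by $(1+2R/r)^d$ balls of radius $r$.
- For every convex body $Z$, there are a point $c$ and an origin-centered ellipsoid $E$ with $c+E\subseteq Z\subseteq c+dE$ (John's theorem [16]). The polar ellipsoid $E^\circ$ satisfies $\operatorname{vol}(E)\operatorname{vol}(E^\circ)=\omega_d^2$.

A function $g$ on $C$ is *supported* if for each $\theta\in C$ there is a center $z$, with $|z|\le2$, such that

$$g(\theta')\ge g(\theta)+|\theta-z|^2-|\theta'-z|^2\qquad\text{for all }\theta'\in C.\tag{1}$$

### A.1 Proof that few points are shallow

Call $\theta\in C$ *$(u,n)$-shallow in $C$* if, for some $z$ with $|z|\le2$, fewer than $n$ points $\theta'\in C$ satisfy $|\theta'-z|^2\le|\theta-z|^2+u$. If $\theta$ is not shallow, then (1) shows that every supported $g$ is at least $g(\theta)-u$ at $n$ or more points of $C$.

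**Lemma 2.** *For $0<u\le1$ and $n>0$, at most $2n(7/\sqrt u)^d$ points are $(u,n)$-shallow in $C$.*

*Proof.* Fix a witness $z$ for each shallow $\theta$. The sums $\theta+z$ lie in a ball of radius 3, which we cover by at most $(7/\sqrt u)^d$ balls of radius $\sqrt u$. If $\theta+z$ and $\theta'+z'$ lie in the same small ball, then

$$\big(|\theta'-z|^2-|\theta-z|^2\big)+\big(|\theta-z'|^2-|\theta'-z'|^2\big)=2\langle\theta-\theta',z-z'\rangle\le\tfrac12|\theta+z-\theta'-z'|^2\le2u.$$

So at least one of the two points counts the other in the definition of shallowness. If a small ball receives $m$ points, some point therefore counts at least $(m+1)/2$ points, including itself. Hence $m<2n$. ∎

### A.2 Proof that nearly constant supported functions are locally flat

The *oscillation* of a function on a set is its maximum there minus its minimum.

**Lemma 3.** *Let $0<\epsilon\le t\le1$. There is a partition of $C$ into at most $(256d\sqrt t/\epsilon)^d$ parts such that every supported function with oscillation at most $t$ on $C$ has oscillation at most $2\epsilon$ on each part.*

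*Proof.* For $x\in\mathbb R^d$, let $p_z(x)=\operatorname{dist}(z,C)^2-|x-z|^2$. As a function of $z$, this is a minimum of affine functions, so it is concave. Define a pseudometric on $\mathbb R^d$ by

$$\Delta(x,x')=\sup_{|z|\le2}\big|\max(p_z(x),-t)-\max(p_z(x'),-t)\big|.$$

**The pseudometric controls the functions in the statement.** Shift $g$ so that $-t\le g\le0$ on $C$, and let $z$ be its center at $\theta$. Then (1) reads $g(\theta)-g(\theta')\le p_z(\theta)-p_z(\theta')$. Taking $\theta'$ nearest to $z$ gives $p_z(\theta)\ge g(\theta)\ge-t$. For any $\theta'\in C$, we thus also have $g(\theta)-g(\theta')\le p_z(\theta)+t$. The two upper bounds together give $g(\theta)-g(\theta')\le\Delta(\theta,\theta')$.

Choose a maximal set $\theta_1,\dots,\theta_m\in C$ with pairwise $\Delta$-distances above $\epsilon$. Assign each point of $C$ to some $\theta_i$ within $\Delta$-distance $\epsilon$. This partition has the required property, and it remains to bound $m$.

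**Each $\theta_i$ has its own region.** Let

$$Z_i=\{z:|z|\le2,\ p_z(\theta_i)\ge-2t\},\qquad X_i=\theta_i+\{v:|\langle z-\theta_i,v\rangle|\le\epsilon/16\ \text{ for all }z\in Z_i\}.$$

The set $Z_i$ is convex and contains the ball of radius $\sqrt t$ around $\theta_i$. So for $x=\theta_i+v\in X_i$, we have $|v|^2\le\epsilon^2/(256t)\le\epsilon/256$. Moreover,

$$p_z(x)-p_z(\theta_i)=2\langle z-\theta_i,v\rangle-|v|^2.$$

For $z\in Z_i$, this is at most $\epsilon/4$ in absolute value.

For any other $z$ with $|z|\le2$, write $p_z(\theta_i)=-2tq$ with $q>1$. Concavity and $p_{\theta_i}(\theta_i)=0$ give $\theta_i+(z-\theta_i)/q\in Z_i$. Therefore $p_z(x)\le-2tq+q\epsilon/8\le-t$.

It follows that $\Delta(x,\theta_i)\le\epsilon/4$, so the sets $X_i$ are disjoint. It also follows that, for $x\in X_i$,

$$p_z(x)\ge-3t\ \text{ for }z\in Z_i,\qquad p_z(x)\le t\ \text{ for all }|z|\le2.\tag{2}$$

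**The products $X_i\times Z_i$ have small total volume.** For $(x,z)$ and $(x',z')$ in their union, (2) gives

$$2\langle x-x',z-z'\rangle=p_z(x)+p_{z'}(x')-p_z(x')-p_{z'}(x)\ge-8t.$$

If $x+z=x'+z'$, this says $|x-x'|\le2\sqrt t$. The map $(x,z)\mapsto(x,x+z)$ preserves volume, and $|x+z|\le4$. By Fubini's theorem, the union has volume at most $\omega_d^2(8\sqrt t)^d$.

**Each product has large volume.** Let $E$ be the ellipsoid given by John's theorem for $Z_i$. Since $Z_i-\theta_i\subseteq2dE$, we have $X_i\supseteq\theta_i+\frac{\epsilon}{32d}E^\circ$. Hence $\operatorname{vol}(X_i\times Z_i)\ge\omega_d^2\big(\epsilon/(32d)\big)^d$. Dividing the two volume bounds proves the lemma. ∎

## B Proof that a held intervention removes many candidates

This section proves Lemma 1.

### B.1 The process after a surprise

Let $\Theta^*$ be the set of types within $2\rho$ of $\theta^*$. It is convex and contains $W$. For $\theta\in\Theta^*$, the likelihood ratio of any partial episode under $P_\theta$ and $P_{\theta^*}$ lies in $[e^{-\alpha/8},e^{\alpha/8}]$.

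Condition on a history ending in the surprise $(s,a)$. The intervention is now fixed, so we omit it from the notation. The conditional distributions of the human's later actions define a randomized, history-dependent plan. Let $\mathbb P_\theta$ be the law of the rest of the episode under this plan and the transitions $P_\theta$. Expectations without a subscript refer to $\theta^*$.

The continuations of positive probability form a tree with root $x_0=(s,a)$. Each internal node $x$ ends in a state and action $(s_x,a_x)$, and each leaf ends the episode. Write $t(x)\le H$ for the depth of $x$, and $x'$ for its random child. A node *refutes* $\theta$ if $\operatorname{gap}_\theta(s_x,a_x)>5\tau/8$.

Let $J_x(\theta)$ be the expected $\gamma_\theta$-discounted reward of type $\theta$ from $x$ onward, under $\mathbb P_\theta$. Set $G_x=0$ at leaves, and at internal nodes set

$$G_x(\theta)=\lambda_x(\theta)\big(V_\theta(s_x)-J_x(\theta)\big),\qquad\lambda_x(\theta)=\gamma_\theta^{t(x)}\,\frac{\mathbb P_\theta(x)}{\mathbb P_{\theta^*}(x)}\in[0,2].$$

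Also set $\widetilde G(\theta)=Q_\theta(s,a)-J_{x_0}(\theta)$. Then

$$\operatorname{gap}_\theta(s,a)=G_{x_0}(\theta)-\widetilde G(\theta).\tag{3}$$

**Normalization.** Call a function *regular* if it is a maximum of finitely many $C^2$ functions whose values, gradients and Hessians have norm at most $1/2$. A regular function on a convex subset of the unit ball is $\frac12$-Lipschitz, and adding $|\theta|^2$ makes it convex. It is also supported: in (1), take $z=\theta+y/2$, where $y$ is the gradient of a function attaining the maximum at $\theta$.

Under a fixed plan, the probability of a trajectory is a factor independent of $\theta$ times $\exp(\sum\log P_\theta)$. Its first two derivatives are therefore at most $(2LH)^{O(1)}$ times the probability itself. So the value of every plan, with weights $D_\theta(t)$ or $\gamma_\theta^t$, is bounded by $(2LH)^{O(1)}$ together with its first two derivatives. The same holds for $\lambda_x$ on $\Theta^*$. Each $Q_\theta$ and $V_\theta$ is a maximum over finitely many deterministic plans.

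Also, $Q_\theta$ is within $bHL$ of its exponentially discounted version. Thus the Bellman residual $Q_\theta-r_\theta-\gamma_\theta P_\theta V_\theta$ is at most $2bHL$ in absolute value.

We now divide the human's rewards and $\tau$ by a suitable $\Lambda=(2LH)^{O(1)}$. This changes no behavior, and it costs only a factor $\Lambda^{O(d)}$ in our bounds. Here and in Appendix C, we may therefore assume:

- every $Q_\theta$ and $V_\theta$ is regular on $\Theta$, so gaps are 1-Lipschitz in $\theta$;
- every $G_x$, and $\widetilde G$, is regular on $\Theta^*$;
- the Bellman residual is at most $b$ in absolute value.

**Two inequalities.** Expanding $J_x$ by one step gives

$$G_x=\lambda_x\cdot(\text{gap}+\text{residual})+\mathbb E[G_{x'}\mid x],$$

with the gap and residual evaluated at $(s_x,a_x)$. Let $\nu=2(\tau+b)$. For $\theta\in\Theta^*$,

$$G_x(\theta)\ge\mathbb E[G_{x'}(\theta)\mid x]-\nu\qquad\text{always},\tag{4}$$

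$$G_x(\theta)\le\mathbb E[G_{x'}(\theta)\mid x]+\nu\qquad\text{if $x$ does not refute }\theta.\tag{5}$$

At the root, both inequalities also hold with $\widetilde G$ in place of $G_{x_0}$. Iterating (4) and using (3),

$$-H\nu\le\widetilde G\le G_{x_0}.\tag{6}$$

Finally, let $K=\lceil\log_2(1/\tau)\rceil$.

### B.2 Proof for $d\ge2$

**Choosing the pivot.** Let

$$\kappa=\frac1{6K},\qquad u_j=\frac{2^jH\nu}\kappa,\qquad n_j=\frac{|W|(\kappa u_j)^{d/2}}{4K\,7^d}.$$

Let $\ell\le K$ be the least $j\ge0$ with $u_j>1$. Set $C_\ell=W$. For $j=\ell-1,\dots,0$, obtain $C_j$ from $C_{j+1}$ by deleting the points that are $(\kappa u_j,n_j)$-shallow in $C_{j+1}$. By Lemma 2, each step deletes at most $|W|/(2K)$ points, so $|C_0|\ge|W|/2$.

Apply Lemma 3 to $C_0$ with $t=\min(1,2u_0)$ and $\epsilon=\tau/16$. The pivot is any point of a largest part.

**A large value of $G_x$ forces many refutations.** Let $m(x)$ be the expected number of points of $W$ refuted at $x$ or later, given $x$. Let

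$$A(x)=\max\{G_x(\theta):\ \theta\in C_j\text{ and }G_x(\theta)\ge u_j\text{ for some }j\le\ell\},$$

with $A(x)=0$ if this set is empty. We claim that

$$u_j\le A(x)<u_{j+1}\quad\Longrightarrow\quad m(x)\ge(1-3\kappa)^{\ell-j}\,\frac{\kappa n_0}{4u_0}\,A(x).\tag{7}$$

We use downward induction on $j$. The claim is vacuous for $j\ge\ell$, since $A\le1/2$. Suppose $u=A(x)\in[u_j,u_{j+1})$ with $j<\ell$.

The sets $C_i$ increase with $i$, so the maximum defining $A(x)$ is attained at a point of $C_j$. That point is not shallow in $C_{j+1}$. Hence there is a set $Y\subseteq C_{j+1}$ of at least $n_j$ points on which $G_x\ge(1-\kappa)u$.

Let $S$ be the first later node with $A(S)\ge u_{j+1}$. If there is none, set $A(S)=m(S)=0$. Fix $\theta\in Y$. From $x$ until just before $S$, the value $G(\theta)$ is below $u_{j+1}\le2u$. At $S$, it is at most $A(S)$. Iterate (5) until the first node that refutes $\theta$, equals $S$, or is a leaf. This gives

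$$(1-\kappa)u\le H\nu+2u\Pr(\theta\text{ is refuted at $x$ or later}\mid x)+\mathbb E[A(S)\mid x].\tag{8}$$

Note that $H\nu=\kappa u_0\le\kappa u$. There are two cases.

- If $\mathbb E[A(S)\mid x]\ge(1-3\kappa)u$, then (7) follows from $m(x)\ge\mathbb E[m(S)\mid x]$ and the induction hypothesis.
- Otherwise, (8) shows that each $\theta\in Y$ is refuted with probability at least $\kappa/2$. Since $d\ge2$, we have $n_j\ge n_0u_j/u_0\ge n_0u/(2u_0)$. So $m(x)\ge\kappa n_j/2\ge\kappa n_0u/(4u_0)$.

This proves (7).

**Every surprise removes many candidates.** Suppose first that $G_{x_0}\ge u_0$ somewhere on $C_0$. Since $(1-3\kappa)^K\ge1/2$, (7) gives

$$m(x_0)\ge\frac{\kappa n_0}8\ge\frac{(\tau+b)^{d/2}}{192K^2\,7^d}\,|W|.$$

This suffices, because $\sqrt{\tau+b}\ge\tau/\sqrt{\tau+b}$.

Otherwise, (6) and regularity show that both $G_{x_0}$ and $\widetilde G$ have oscillation at most $t$ on $C_0$. By Lemma 3 and (3), the gap has oscillation at most $\tau/4$ on the pivot's part. It exceeds $7\tau/8$ at the pivot, so the root refutes the whole part. As $t\le24KH(\tau+b)$, that part has at least

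$$\frac{|W|}2\left(\frac{\tau}{4096\,d\sqrt{24KH(\tau+b)}}\right)^d$$

points. ∎

### B.3 Proof for $d=1$

Let $h=\sqrt{H\nu}$ and $n=|W|$. It suffices to remove an expected fraction $\Omega(\tau/(hK))$. Note that $h\ge\tau/h$.

If $n<1/h$, any pivot works, because a surprise removes the pivot itself. If $h>1/16$, cover $[-1,1]$ by $O(1/\tau)$ intervals of length $\tau/4$, and choose the pivot in one with the most points. Gaps are 1-Lipschitz, so a surprise removes all of those points, a fraction $\Omega(\tau)$. Assume from now on that $n\ge1/h\ge16$.

**Choosing the pivot.** Write $W=\{y_1<\dots<y_n\}$. Some index $i\in[n/3,2n/3]$ satisfies

$$y_{i+q}-y_{i-q}\le40q/n\qquad\text{for all integers }1\le q\le n/4.\tag{9}$$

Otherwise, each of these indices, of which there are at least $n/4$, has a violating interval $[i-q,i+q]$. Greedily select disjoint violating intervals, longest first. Each index is within $2q$ of the center of a selected interval of radius $q$, so the selected radii sum to at least $n/20$. The corresponding disjoint subintervals of $[-1,1]$ then have total length above 2, which is impossible.

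Let $q_0=\lceil hn\rceil\le2hn\le n/8$ and $I=[y_{i-q_0},y_{i+q_0}]$. With $t=6724h^2$, define on $I$

$$\psi(\theta)=\min\{6,\ t/\operatorname{dist}(\theta,\partial I)\}.$$

Then $\int_I\psi=O(h^2K)$. Split $I$ into $O(h^2K/\tau)$ subintervals, on each of which $\int\psi\le\tau/8$. One of them contains $\Omega(n\tau/(hK))$ points of $W$. The pivot is a median of those points.

**Few refutations imply a nearly affine gap.** Let $o$ be the midpoint of $I$, and let $X$ be the number of points refuted after the surprise, including at the root. The function $F_x(\theta)=G_x(\theta)+\theta^2$ is convex and 3-Lipschitz. For $y^-<o<y^+$, define

$$\Phi_x(y^-,y^+)=\sum_{y\in\{y^-,y^+\}}\frac{F_x(y)-F_x(o)-2\nu(H-t(x))}{|y-o|}.$$

This quantity has four properties:

- It is at most 6.
- It does not decrease when $y^-$ or $y^+$ moves outward, by convexity.
- If $x$ refutes neither point, then $\Phi_x\le\mathbb E[\Phi_{x'}\mid x]$, by (4) at $o$ and (5) at $y^\pm$.
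- At a leaf, it is at most $y^+-y^-$.

Start $y^\pm$ at the endpoints of $I$ and follow the episode. At each node, stop if more than $n/8$ points have been refuted so far, counting that node. Otherwise, move each of $y^\pm$ outward, if needed, to the nearest point of $W$ not yet refuted. Their indices stay within $\min(q_0+X,n/4)$ of $i$. The four properties, (9) and Markov's inequality bound the initial value of $\Phi$ by

$$\frac{40(q_0+\mathbb EX)}n+6\Pr(X>n/8)\le80h+\frac{88\,\mathbb EX}n.$$

If $\mathbb EX\ge hn$, we are done. Otherwise, the initial value is at most $168h$. The half-length of $I$ is at most $40h$, so

$$F_{x_0}(y_{i-q_0})+F_{x_0}(y_{i+q_0})-2F_{x_0}(o)\le4h^2+168h\cdot40h=t.$$

Let $\phi$ be the chord of $F_{x_0}$ over $I$, minus $F_{x_0}$. It is concave, nonnegative and 6-Lipschitz, and $\phi\le2\phi(o)\le t$. Hence $|\phi'|\le\psi$ almost everywhere. The same argument with $\widetilde G$ at the root gives a function $\widetilde\phi$ with the same properties.

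By (3), the gap on $I$ equals an affine function plus $\widetilde\phi-\phi$. On the pivot's subinterval, $\widetilde\phi-\phi$ varies by at most $\tau/4$. On one side of the pivot, the affine function is at least its value at the pivot. So the root refutes at least half of the points of $W$ in that subinterval. ∎

## C Proof that HOLD attains the upper bound

This section proves Theorem 1, using the normalization of Appendix B.1. Take a net of $\Theta$ with radius $\eta=\min(\tau/8,\rho)$ and size $n\le(3/\eta)^d$. It can be split into at most $(5/\rho)^d\cdot5/\alpha$ groups as in step 1. Set

$$B=\frac4\alpha\log\frac2\delta+\frac1\xi\log\frac{2n}\delta.$$

Let $\hat\theta$ be a net point within $\eta$ of $\theta^*$. Call its group *correct*, and let $v^*$ be that group's target. The correct group lies in $\Theta^*$. So replacing $P_{\theta^*}$ by the transitions of any of its members changes an expected AI reward by at most $\alpha/8$.

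**The correct group has a high target and never empties.** Gaps under $\hat\theta$ and $\theta^*$ differ by at most $\tau/8$. The human's actions therefore have gap at most $5\tau/8$ under $\hat\theta$, which is never removed. Also, every action that is $(7\tau/8)$-optimal for $\hat\theta$ is $\tau$-optimal for $\theta^*$. Hence $w(\hat\theta)\ge\mathrm{OPT}_\tau(\theta^*)-\alpha/8$, and

$$v^*\ge w(\hat\theta)-\alpha/2\ge\mathrm{OPT}_\tau(\theta^*)-\alpha.$$

**The correct group sees few surprises.** Let $I_e$ indicate a surprise in episode $e$. Let $Z_i$ be the number of survivors after the group's $i$-th episode with a surprise, or zero if there is no such episode. Lemma 1 gives $\mathbb EZ_i\le n(1-\xi)^i$, and $Z_i\ge1$ whenever that episode exists. So, with probability at least $1-\delta/2$,

$$\sum_eI_e\le\xi^{-1}\log(2n/\delta),$$

where the sum is over the episodes of the correct group.

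**The correct group stays within budget.** Consider an episode with pivot $\theta'$. Couple it with one in which the AI follows $\pi_{\theta'}$ throughout, while the human replaces the first surprising action and all later actions by $\theta'$-optimal ones. That human is $(7\tau/8)$-optimal for $\theta'$, and the two episodes agree unless $I_e=1$. Therefore

$$\mathbb E[R_e+I_e\mid\text{past}]\ge w(\theta')-\alpha/8\ge v^*+\alpha/8.$$

Since $R_e+I_e\in[0,2]$, Hoeffding's lemma gives

$$\mathbb E\big[e^{(\alpha/4)(v^*-R_e-I_e)}\mid\text{past}\big]\le e^{-\alpha^2/32+\alpha^2/32}=1.$$

By Ville's inequality, a nonnegative supermartingale started at 1 ever exceeds $2/\delta$ with probability at most $\delta/2$. So, with probability at least $1-\delta/2$, every partial sum of $v^*-R_e-I_e$ is at most $(4/\alpha)\log(2/\delta)$. Combining this with the bound on surprises, with probability at least $1-\delta$ the algorithm never leaves the correct group.

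**The total cost is bounded.** On this event, every group used has target $v\ge v^*$. Its shortfall $\sum_e(v-R_e)$ never exceeds $B+1$. The personalization cost is thus at most $B+1$ times the number of groups. Substituting the bound on $1/\xi$ proves the theorem. ∎

## D Proofs of the lower bounds

Both theorems use one construction, with parameters $\beta\in[1/2,1]$ and $\mu\in[0,1]$. The AI can steer the human to any of many doors, and each type in a grid passes through only its own door.

### D.1 Definition of the world

*Human agent.* The type is $\theta=(\gamma,p_2,\dots,p_d)\in[\frac14,\frac14+\frac1{4d}]^d$. A translate of this cube lies in the unit ball. The weights are $D(0)=1$ and $D(t)=\beta\gamma^t$ for $t\ge1$. Hence

$$Q=(1-\beta)r+\beta Q^{\exp},\tag{10}$$

where $Q^{\exp}$ is the optimal exponentially discounted action value. Each state offers either one forced action or a choice between *work* and *rest*. Rest always has reward 0.

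*AI agent.* Intervention $a_\gamma$ adds $1/4$ to $\gamma$. Intervention $a_R$ adds 2 to the reward of every work action. We list work rewards **with $a_R$ in force**; without it, they are 2 lower. The AI's reward is

$$R=\tfrac34\,\mathbb I\{\text{goal reached}\}+\tfrac14\big(1-\#\text{interventions}/H\big).$$

*Lotteries.* For any polynomial $f(\theta)$ of degree at most 2, there is a sequence of forced steps whose exponential value at entry is $\gamma^3f(\theta)$.

- At time 0, chance picks one of the $M$ monomials of degree at most 2, uniformly.
- At times 1 and 2, it flips a coin with success probability $p_i$ for each factor $p_i$ of that monomial.
- If all flips succeed, the human receives $M$ times the monomial's coefficient at time $3+q$, where $q$ is its degree in $\gamma$.

All other rewards are zero. We call this the *lottery for $f$*.

*Grid of types.* Let

$$n=\lceil\log_22d\rceil+4,\qquad c=\frac1{n(n+1)4^{n+2}},\qquad\epsilon=4^{n+2}\tau,\qquad\zeta=2\min\{\sqrt\epsilon,\ \epsilon/\mu\},$$

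with $\epsilon/0=\infty$. Let $m$ be the largest power of 2 with $m\zeta\le1/(4d)$. Choose $\tau_d$ small enough that $\epsilon\le1/4$ and $m\ge2$. Place a product grid of $m^d$ types $\theta^j$ in the cube, with spacing $\zeta$. Then

$$m\ge\frac1{8d\zeta}=\Omega_d\Big(\frac{\sqrt{\tau+\mu^2}}\tau\Big).\tag{11}$$

*States.* The episode starts at the root of a complete binary tree, in which work has reward 1. Its $m^d$ leaves are the *doors*. For door $j$, write $x=\theta-\theta^j$, and let $h_j(\gamma)$ be the tangent to $\gamma^{-n}$ at the first coordinate of $\theta^j$.

- Work at door $j$ has reward 0. It leads through $n-3$ empty forced steps to the lottery for $\epsilon-2|x|^2$, and then to the goal.
- Rest at door $j$ leads to a *side state*. Resting there ends the episode in disengagement.
- Work at the side state has reward $-c$. It leads to a binary tree of depth $n-4$ with zero rewards. The leaves are the $2d$ lotteries for $\pm\mu x_i-|x|^2+c\,h_j(\gamma)$, repeated as needed to fill the tree. They all end in disengagement.

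All rewards are independent of $\theta$ and bounded in terms of $d$. The discount is at most $3/4$, and each $p_i\in[1/4,1/2]$. So the model is $L_d$-smooth, has bias at most $1-\beta$, and has $H=O(d\log(1/\tau))$.

### D.2 Derivation of the human's behavior

Under $a_R$, the exponential value of work at the side state is

$$Y=\gamma^n\big(\mu\|x\|_\infty-|x|^2-e\big),\qquad e=c\big(\gamma^{-n}-h_j(\gamma)\big)\in[0,|x|^2].$$

The bounds on $e$ follow from convexity, Taylor's theorem and the choice of $c$. In particular, $Y\le\mu^2/4$. At the door, work has exponential value $\gamma^{n+1}(\epsilon-2|x|^2)$, and rest has exponential value $\gamma\max(0,Y)$. These formulas hold for every discount in $[1/4,3/4]$.

**Without $a_R$, every type rests at doors and side states.** There, work has immediate reward at most $-2$ and exponential value at most $\frac14-2$. Rest has nonnegative value. Now apply (10).

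**The AI controls which door is reached.** Under each intervention, every door has exponential value in $[0,1/4]$. So two nodes at the same depth of the first tree have exponential values within $1/4$ of each other. By (10), the human strictly prefers work in that tree under $a_R$, and rest otherwise. The margin is at least $3/4$.

**Each grid type passes only its own door.** Under $a_R$, the advantage of work over rest at door $j$ is

$$\beta\gamma^{n+1}\Big(\epsilon-2|x|^2-\max\{0,\ \mu\|x\|_\infty-|x|^2-e\}\Big).$$

For $x=0$, this is at least $2\tau$. Hence $\mathrm{OPT}_\tau(\theta^j)\ge3/4$. In general, the bracket is at most $\epsilon-\max\{2|x|^2,\mu\|x\|_\infty\}$. For any other grid type, $\|x\|_\infty\ge\zeta$, so the bracket is negative.

### D.3 Proof of Theorem 2

Take $\beta=1-b$ and $\mu=\sqrt{cb}$. Under $a_R$, work at the side state has $Q=-bc+\beta Y$. If $b>0$, this is at most $-3bc/4$. If $b=0$, it equals $Y$, which is negative for $x\ne0$. So after declining another type's door, every grid type disengages, whatever the AI does.

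Until the AI first selects the human's own door, its observations are therefore the same for all grid types. Draw the type uniformly from the grid, and fix the algorithm's randomness. Along this common sequence of observations, the first $m^d/2$ episodes select at most half of the doors. With probability at least $1/2$, none is the right one.

By averaging, the same holds for some fixed type. Each of these episodes gives $R\le1/4$, which is at least $1/4$ below $\mathrm{OPT}_\tau-1/4$. By (11), $m^d=\Omega_d\big((\sqrt{\tau+b}/\tau)^d\big)$. ∎

### D.4 Proof of Theorem 3

Take $\beta=\mu=1$, and let the population be the grid. Then $m=\Theta_d(1/\tau)$ and $m\le1/\tau$.

**A frugal AI learns only that a door was wrong.** The goal is unreachable from a side state, so a frugal AI does not intervene there. Every type then disengages, and the argument of Appendix D.3 applies unchanged. This gives $m^d/2=\Omega_d(\tau^{-d})$ failed episodes with probability at least $1/2$.

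**An AI that holds $a_R$ can use binary search.** The AI maintains a product set of possible grid types. It steers the human to the door of a coordinate-wise median, and applies $a_R$ from that door until the episode ends.

If the door is wrong, then $0<\|x\|_\infty\le1/(4d)$, so

$$Y\ge\gamma^n\big(\|x\|_\infty-2d\|x\|_\infty^2\big)>0.$$

The human therefore works at the side state and goes to a leaf that maximizes $\pm x_i$. This reveals a coordinate $i$ with $x_i\ne0$, together with its sign. The number of possible values of that coordinate is at least halved. So there are at most $d\log_2m=O(d\log(1/\tau))$ failed episodes. ∎
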